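# Every Client at Its Own Rate: Near-Optimal Auto-Tuning for Convex Clients with a Common Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client-specific step sizes are meant to let each client in federated learning progress at a pace set by its own loss. We determine how far this is possible for $m$ convex clients with a common minimizer, exact gradients and full participation. In each of $T$ rounds, a client takes $K$ local steps in the span of the broadcast model and its own gradients from that round. The goal is one model that is within $\varepsilon L_iR^2$ of optimal for *every* client $i$, where $L_i$ is that client's smoothness constant and $R$ bounds the initial distance to the minimizer. For $m\ge CT^7$ and unrestricted dimension, the best possible $\varepsilon$ is, up to powers of $\log T$,
$$\frac1{T^2}+\frac{\sqrt{\min\{\log m,\,T^{2/3}\}}}{K^2T}.$$
Our method attains this without knowing $L_i$, $R$ or the optimal losses. The lower bound allows any randomized server and any client step sizes. With $m$ unrestricted, $\tilde\Theta(\varepsilon^{-1/2}+K^{-3}\varepsilon^{-3/2})$ rounds are necessary and sufficient, so the speedup from local steps can be cubic in $K$.

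## 1 Introduction

In federated learning (FL), a server and $m$ clients train one model. Client $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and the usual objective is the average of these losses.

The losses can have very different smoothness constants $L_i$. Kim et al. (2024) point out that a shared step size of order $1/\max_iL_i$ then makes the smoother clients arbitrarily slow. They ask for step sizes that belong to individual clients, follow local smoothness, and need no problem constants. They propose $\Delta$-SGD for this purpose.

Their convex convergence result assumes a common minimizer and one local step. It bounds an average over clients in terms of the largest smoothness constant. The question behind the method therefore remains open: *can every client converge at a rate governed by its own smoothness, whoever the other clients are?*

We keep the assumption of a common minimizer $x^\star$, with $\|x_0-x^\star\|\le R$, and measure
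$$\operatorname{err}(x)=\max_{i\in[m]}\frac{f_i(x)-f_i^\star}{L_iR^2},\qquad f_i^\star=f_i(x^\star).\tag{1}$$
The values $f_i^\star$ are unknown. For example, a well-specified model is optimal for all clients, while each client has its own Bayes risk.

**A first look at the difficulty.** Accelerated gradient descent on $\sum_if_i/L_i$ gives $\operatorname{err}=O(m/T^2)$, which says nothing for a large population. To do better, the server has to find the clients that are far from optimal. A gradient of norm $g$ places a client's gap only between $g^2/(2L_i)$ and $gR$. The server could investigate any one client by moving the model in that client's direction, but it has only one model to move. Clients that train locally investigate all these directions at once.

**Contributions.** All results concern convex clients with a common minimizer, exact gradients and full participation.

- We give a method, SOLO, with
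$$\operatorname{err}=\tilde O\Big(\frac1{T^2}+\frac{\sqrt{\min\{\log m,T^{2/3}\}}}{K^2T}\Big)$$
(Theorem 1). Each client tunes its own step size, and only smoothness near $x^\star$ enters the bound. Throughout, tildes hide powers of $\log T$ only.
- We prove a matching lower bound for $m\ge CT^7$ (Theorem 2). It covers every server and every step size rule, provided that local iterates stay in the span of the broadcast vectors and the client's gradients from the current round.
- For $K=1$ and unrestricted $m$, the minimax error is $\Theta(T^{-2/3})$, with no logarithmic gap. If the values $f_i^\star$ are revealed, it becomes $\Theta(T^{-2})$ (Corollary 3).

These bounds show that server-side adaptivity cannot replace local training for criterion (1). For unrestricted $m$, the optimal rate $T^{-2}$ is reached exactly when $K$ is at least about $T^{2/3}$.

| Criterion and information | Minimax error |
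|---|---|
| Average loss with equal $L_i$, any $K$ (known) | $\Theta(T^{-2})$ |
| Every client, $f_i^\star$ given, any $K$ | $\Theta(T^{-2})$ |
| Every client, $CT^7\le m\le\operatorname{poly}(T)$ | $\tilde\Theta(T^{-2}+K^{-2}T^{-1})$ |
| Every client, $m$ unrestricted | $\tilde\Theta(T^{-2}+K^{-2}T^{-2/3})$ |

## 2 Preliminaries and Related Work

**Background on level methods.** Suppose the server holds *levels* $b_i\ge f_i^\star$ and two points $w,z$. In a *level step with weight* $\alpha$, it broadcasts $y=(1-\alpha)w+\alpha z$, collects affine functions $\ell_i\le f_i$, and sets
$$z^+=\text{projection of }z\text{ onto }\{u:\ell_i(u)\le b_i\ \text{for all }i\},\qquad w^+=(1-\alpha)w+\alpha z^+.\tag{2}$$
The polyhedron contains $x^\star$, so
$$\|z^+-x^\star\|^2\le\|z-x^\star\|^2-\|z^+-z\|^2.\tag{3}$$
This step comes from accelerated level and Polyak minorant methods (Lan, 2015; Devanathan & Boyd, 2024; Deng et al., 2024). With $b_i=f_i^\star$ it gives the rate $T^{-2}$. Our subject is the cost of obtaining good levels.

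**Limitations of existing per-client guarantees.** Efroni et al. (2025) and Kretzu et al. (2025) study objectives that share a minimizer, and theirs is the closest setting to ours. Kretzu et al. bound the largest gap with unaccelerated Polyak-type methods that use the optimal values. In minimax excess risk optimization, Zhang et al. (2024) estimate those values by training a separate model for each distribution. We know of no earlier lower bound for (1) that separates known from unknown optimal values.

**Related work on FL.** $\Delta$-SGD builds on the step size of Malitsky & Mishchenko (2020). Mukherjee et al. (2023) give clients Polyak step sizes, and Reddi et al. (2021) make the server adaptive. Recent adaptive federated and decentralized methods include those of Wang et al. (2026) and Chen et al. (2026).

For the average loss, a common minimizer does not let local steps beat the rate $T^{-2}$ (Patel et al., 2024). Gains have been proved under further similarity assumptions (Qin et al., 2022; Patel et al., 2026). Novoselov et al. (2026) compare stochastic oracle models under interpolation. To our knowledge, none of these works determines the complexity of (1).

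**Borrowed techniques.** We view proximal local training (Li et al., 2020) through Moreau envelopes, as do Anyszka et al. (2024). Our reweighting of clients follows the boosting arguments of collaborative PAC learning (Blum et al., 2017; Nguyen & Zakynthinou, 2018). The lower bound uses chains with flat zones (Woodworth & Srebro, 2016), a norm term that neutralizes distant queries (Diakonikolas & Guzmán, 2020), and the odd–even split of Arjevani & Shamir (2015). Its new ingredient is a tree of clients in which a path is encoded only by their optimal values.

## 3 SOLO: Server prOjection on Locally Obtained levels

Any loss that a client reaches during local training is a valid level. Phase I of SOLO steers the broadcast model so that every client reaches a loss close to its optimum at some time. These times may differ between clients. Phase II then finds one model that nearly meets all the levels.

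For $T,m\ge2$ and $K\ge1$, put
$$\gamma_t=\tfrac2{t+2},\quad Q=\lceil5\log_2T\rceil,\quad \nu=\min\{T,\lfloor K/(4Q)\rfloor\},\quad\kappa=\max\{1,\nu^2-1\},\quad J=4\lceil\log_2m\rceil .$$
By *AGD with constant $\Lambda$* on a function $\phi$, started at $p_0=v_0$, we mean
$$q_j=(1-\gamma_j)p_j+\gamma_jv_j,\qquad v_{j+1}=v_j-\frac{\nabla\phi(q_j)}{\gamma_j\Lambda},\qquad p_{j+1}=(1-\gamma_j)p_j+\gamma_jv_{j+1}.$$

**Algorithm 1: the report of client $i$ at a broadcast model $y$.** The client keeps a step size $\eta$, initially any guess $\eta_0^i>0$. We write $\tau=\kappa\eta$.

*If $\nu\le1$ (one local step):*

1. Halve $\eta$ until both of the following hold:
$$f_i(y-\eta\nabla f_i(y))\le f_i(y)-\tfrac\eta2\|\nabla f_i(y)\|^2,\qquad \eta\big(f_i(y)-\ell^-(y)\big)\le\tfrac12\|y-y^-\|^2.$$
Here $y^-$ and $\ell^-$ come from the previous round. The second test is skipped in the first round.
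2. Report $\tau$, the tangent $\ell$ of $f_i$ at $y$, and $b=f_i(y-\eta\nabla f_i(y))$.

*If $\nu\ge2$ (many local steps):*

1. Let $\phi(u)=\tau f_i(u)+\frac12\|u-y\|^2$. Starting at $y$, make $Q$ consecutive runs of AGD with constant $\nu^2$, each of $4\nu-1$ steps. Call the result $p$.
2. If $(T^2+1)\|\nabla\phi(p)\|>\tau\|\nabla f_i(p)\|$, halve $\eta$ and return to step 1.
3. Report $\tau$, the loss $b=f_i(p)$, and $\ell(u)=f_i(p)+\langle\nabla f_i(p),u-p\rangle-\frac\tau2\|\nabla f_i(p)\|^2$.

In both cases, we call $g_i=\tau\nabla\ell$ the client's *update*.

**Algorithm 2: the SOLO server.** Throughout, $b_i$ is the smallest loss reported so far by client $i$.

*Phase I, if $J>T^{2/3}$.*

1. Set $w_0=z_0=x_0$.
2. For $t=0,\dots,T-1$, broadcast $w_t$. Then take a level step with weight $\gamma_t^{1/3}$, using the reported functions $\ell_i$.
3. Broadcast $w_T$.

*Phase I, if $J\le T^{2/3}$.* Give every client weight $1$, and put $z=x_0$ and $n=\lfloor T/J\rfloor$. Run $J$ stages, each as follows.

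1. Let $\pi$ be the normalized weights, and set $w_0=z_0=z$.
2. For $t=0,\dots,n-1$, broadcast $y_t=(1-\gamma_t)w_t+\gamma_tz_t$ and set $z_{t+1}=z_t-\frac1{2\gamma_t}\sum_i\pi_ig_i$. Then broadcast $w_{t+1}=(1-\gamma_t)w_t+\gamma_tz_{t+1}$.
3. Using the updates at $w_n$, double the weight of each client with $\|g_i\|^2>8\sum_j\pi_j\|g_j\|^2$. Set $z=z_n$.

*Phase II.* From $w_0=z_0=x_0$, take $T$ level steps with weights $\gamma_t$, where $\ell_i$ is now the tangent of $f_i$ at the broadcast model. Return $\hat x=w_T$.

Apart from the initial guesses $\eta_0^i$, the only parameters are $T$, $K$ and $m$. The projection in (2) has the form $z-\sum_i\zeta_i\nabla\ell_i$ with $\zeta_i\ge0$, so it also assigns one step size to each client. Computing it requires the individual messages and a quadratic program at the server.

### 3.1 Convergence Analysis

**Main difficulty.** A move that helps one client can harm all the others, and averaging over clients loses a factor $m$. In a level step, the harm to client $i$ is at most $\frac12L_i\alpha^2\|z^+-z\|^2$. By (3), these squared lengths sum to at most $R^2$, however many clients there are. Small $\alpha$ limits the harm but also slows the fall of the levels. Balancing the two effects gives $\alpha\approx t^{-1/3}$.

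**Assumption 1.**
(a) Each $f_i$ is convex and has a locally Lipschitz gradient.
(b) Some $x^\star$ with $\|x_0-x^\star\|\le R$ minimizes every $f_i$.
(c) Each $\nabla f_i$ is $L_i$-Lipschitz on the ball of radius $6R$ around $x^\star$.

For convex clients, the dissimilarity assumption of Kim et al. (2024) makes every minimizer of the average a common minimizer. We need no bound on dissimilarity or on gradient norms.

**Theorem 1.** *Let Assumption 1 hold with constants $L_i\ge1/\eta_0^i$. SOLO uses at most $3T+1$ rounds, and for every client $i$,*
$$f_i(\hat x)-f_i^\star\le L_iR^2\left(\frac2{T^2}+\frac{144\sqrt{\min\{J,T^{2/3}\}}}{\kappa T}\right).$$
*Consequently,*
$$\operatorname{err}(\hat x)=O\left(\frac1{T^2}+\frac{\min\{K,\log T\}^2}{K^2}\cdot\frac{\sqrt{\min\{\log m,T^{2/3}\}}}{T}\right).\tag{4}$$
*Client $i$ halves its step size at most $\log_2(2\eta_0^iL_i)$ times in total. It computes at most $K$ gradients per round, plus at most $K$ for each halving.*

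An overly large initial guess thus costs only logarithmic extra local work and no extra rounds.

## 4 Lower Bound: Setup and Results

**Protocols.** Take $x_0=0$. A *$(T,K,r)$-protocol* has $T$ rounds of the following form.

1. The server broadcasts at most $r$ vectors, which span a subspace $V_t$.
2. Each client queries its loss at finitely many points, and obtains the gradient at no more than $K$ of them. Every query lies in the span of $V_t$ and the gradients that this client has already obtained in this round.

All choices may be randomized and may depend on all earlier answers to all clients. The output $\hat x$ is arbitrary.

With exact gradients, this class contains FedAvg, FedProx, $\Delta$-SGD, local line searches and local momentum that is reset each round. They may be combined with any server optimizer. It also contains control variates evaluated at a broadcast point. For $K=1$, it contains every method that evaluates all losses and gradients at one common point per round. It excludes coordinate-wise *client* optimizers and private client models that persist between rounds.

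**Minimax error.** Let $\mathcal E(m,K,T)$ be the smallest worst-case value of $\mathbb E\operatorname{err}(\hat x)$ among $(T,K,1)$-protocols that know $L_1,\dots,L_m$ and $R$. The worst case is over all dimensions and all instances satisfying Assumption 1.

### 4.1 Results

**Theorem 2.** *There is a universal constant $C$ with the following property. Fix $L_1,\dots,L_m,R>0$ and a $(T,K,r)$-protocol. In each case below, in sufficiently high dimension, there are convex, globally $L_i$-smooth losses with a common minimizer of norm at most $R$ for which the stated bound holds with probability at least $1/2$.*

*(i) If $D$ is an integer with $1\le D\le T^{2/3}$ and $m\ge(CrK^3T^4)^D$, then*
$$\operatorname{err}(\hat x)\ge\frac{\sqrt D}{17400\,K^2T}.$$

*(ii) If $m\ge2$, then $\operatorname{err}(\hat x)\ge1/(1500\,T^2)$, even if the protocol is given the values $f_i^\star$.*

Part (ii) adapts a standard construction. For part (i), the clients are the leaves of a tree, and each edge offers a direction of descent to the clients below it. The minimizer uses only the directions on one hidden path. Each loss is cut off from below at about its value at that minimizer, so the path shows only in the cutoffs.

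A few broadcast vectors cannot probe many subtrees, and $K$ local steps do not reach a cutoff. To learn the next edge, the protocol must first solve a long chain problem attached to the current node. It has to do this $D$ times in succession.

**Corollary 3.** *Let $T\ge7$, $K\ge1$ and $m\ge2$.*

*(a) If $m\ge CT^7$, then*
$$\mathcal E(m,K,T)=\tilde\Theta\Big(\frac1{T^2}+\frac{\sqrt{\min\{\log m,T^{2/3}\}}}{K^2T}\Big).$$

*(b) We have $\sup_m\mathcal E(m,K,T)=\tilde\Theta(T^{-2}+K^{-2}T^{-2/3})$ and $\sup_m\mathcal E(m,1,T)=\Theta(T^{-2/3})$.*

*(c) If the values $f_i^\star$ are given, the minimax error is $\Theta(T^{-2})$.*

**Changing the number of local steps.** For unrestricted $m$, reaching error $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-1/2}+K^{-3}\varepsilon^{-3/2})$ rounds. The hard instances for this bound have exponentially many clients. When $m$ is a sufficiently large polynomial in $1/\varepsilon$, the count is $\tilde\Theta(\varepsilon^{-1/2}+K^{-2}\varepsilon^{-1})$. In both regimes, while the second term dominates, more local steps also reduce the total gradient budget $KT$, up to logarithms.

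**Changing the available information.** Kim et al. (2024) object that Polyak step sizes need the optimal values. Parts (b) and (c) give the exact worth of that information at $K=1$: it lowers the number of rounds from $\Theta(\varepsilon^{-3/2})$ to $\Theta(\varepsilon^{-1/2})$.

**Changing the protocol.** The restriction on local queries is essential. A client with a persistent private model can run AGD on its own loss for $T$ rounds and obtain a level within $O(L_iR^2/T^2)$ of $f_i^\star$. Phase II then gives error $O(T^{-2})$. Theorem 2(i) therefore measures the cost of restarting local training from the shared model in every round.

## 5 Conclusion

For convex clients with a common minimizer, one shared model can give every client an error proportional to its own local smoothness constant, without tuning. For large populations, and local steps that restart from the broadcast model, we determined the best such guarantee up to powers of $\log T$.

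The exact dependence on $m$ below $T^7$ remains open, as does the need for the logarithms in (4). Our results do not cover stochastic gradients, client sampling, nonconvex losses, or clients without a common minimizer.

## A Proofs

We first record what a client's report guarantees. Section A.1 then proves Theorem 1, Section A.2 proves Theorem 2, and Section A.3 proves Corollary 3.

Put $\varrho=2R$ and $\xi=T^{-4}$, and let $\mathcal B(s)$ be the ball of radius $s$ around $x^\star$. Fix a client and drop its index. For a report $(\tau,\ell,b)$, let $\lambda=\tau(\ell-f^\star)$, an affine function with gradient $g$. Define
$$h=\tau(f-f^\star)\quad\text{if }\nu\le1,\qquad h(x)=\min_p\big\{\tau(f(p)-f^\star)+\tfrac12\|p-x\|^2\big\}\quad\text{if }\nu\ge2.$$
In both cases $h\ge0=h(x^\star)$. Since $\tau$ never increases, $h$ is pointwise nonincreasing from round to round.

**Lemma 4.** *(i) If all models broadcast so far lie in $\mathcal B(\varrho)$, every $\eta\le1/L$ passes the tests of Algorithm 1.*

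*(ii) Let $y\in\mathcal B(\varrho)$, and let $y^+,h^+$ belong to the next round of Phase I, if there is one. Then*
$$\lambda\le h,\tag{5}$$
$$h^+(y^+)\le\lambda(y^+)+\|y^+-y\|^2+\xi\varrho^2,\tag{6}$$
$$0\le\tau(b-f^\star)\le\lambda(y)-\tfrac14\|g\|^2+\xi\varrho^2.\tag{7}$$

Applying (i) with a larger ball and its Lipschitz constant shows that Algorithm 1 terminates at every $y$.

*Proof for $\nu\le1$.* If $\eta\le1/L$, then $\|\eta\nabla f(y)\|\le\varrho$. All points in the two tests then lie in $\mathcal B(2\varrho)$, and both tests follow from smoothness. This proves (i).

Convexity gives (5). The first test gives $0\le\tau(b-f^\star)\le\lambda(y)-\frac12\|g\|^2$, which implies (7). It also gives
$$\lambda(y^+)\ge\tfrac12\|g\|^2+\langle g,y^+-y\rangle\ge-\tfrac12\|y^+-y\|^2.$$
By this bound, the second test of the next round, and $0<\eta^+\le\eta$,
$$h^+(y^+)\le\frac{\eta^+}{\eta}\lambda(y^+)+\tfrac12\|y^+-y\|^2\le\lambda(y^+)+\|y^+-y\|^2.$$

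*Proof for $\nu\ge2$.* Let $\eta\le1/L$ and let $p^\star$ minimize $\phi$. The proximal map is firmly nonexpansive and fixes $x^\star$. Hence $r_0:=\|y-p^\star\|\le\varrho$ and $p^\star\in\mathcal B(\varrho)$. The function $\phi$ is $1$-strongly convex, and it is $\nu^2$-smooth on $\mathcal B(3\varrho)$.

The standard estimate for AGD (Tseng, 2008) is
$$\frac{(j+1)^2}{2\Lambda}\big(\phi(p_j)-\phi(p^\star)\big)+\|v_j-p^\star\|^2\le\|p_0-p^\star\|^2\qquad(j\ge1).$$
It uses $\Lambda$-smoothness only on the segments $[q_l,p_{l+1}]$ with $l<j$. These segments stay in $\mathcal B(3\varrho)$, by induction. Indeed, if $p_l$ and $v_l$ are within $r_0$ of $p^\star$, then so is $q_l$, and $p_{l+1}=q_l-\nabla\phi(q_l)/\Lambda$ is within $2r_0$. The estimate then puts $v_{l+1}$, and hence $p_{l+1}$, within $r_0$.

With $\Lambda=\nu^2$ and $j=4\nu-1$, strong convexity shows that each run halves the distance to $p^\star$. Since $\tau\nabla f(p^\star)=y-p^\star$, we obtain
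$$\|\nabla\phi(p)\|\le\nu^22^{-Q}r_0,\qquad\tau\|\nabla f(p)\|\ge(1-\nu^22^{-Q})r_0.$$
The test is passed because $2^Q\ge T^5\ge\nu^2(T^2+2)$. This proves (i).

For (ii), put $y'=p+g$, so that $y'-y=\nabla\phi(p)$. The point $p$ attains the minimum that defines $h(y')$. Therefore $\nabla h(y')=g$ and
$$h(y')=\tau(b-f^\star)+\tfrac12\|g\|^2=\lambda(y').$$
Thus $\lambda$ is the tangent at $y'$ of the convex, $1$-smooth function $h$, which gives (5). The test gives $(T^2+1)\|y'-y\|\le\|g\|\le\varrho+\|y'-y\|$, so $\|y'-y\|^2\le\xi\varrho^2$.

Now (6) follows from $h^+(y^+)\le h(y^+)\le\lambda(y^+)+\frac12\|y^+-y'\|^2$. Finally, (7) follows from
$$\tau(b-f^\star)=\lambda(y)+\langle g,y'-y\rangle-\tfrac12\|g\|^2\le\lambda(y)-\tfrac14\|g\|^2+\|y'-y\|^2.\qquad\square$$

By (5), $\lambda(x^\star)\le0$. For $y\in\mathcal B(\varrho)$ we therefore have
$$\lambda(y)\le\min\{h(y),\ \varrho\|g\|\}.\tag{8}$$
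Combining (7) and (8) with $s\varrho\|g\|-\frac14\|g\|^2\le s^2\varrho^2$ gives
$$\tau(b-f^\star)\le(1-s)h(y)+(s^2+\xi)\varrho^2\qquad\text{for all }s\in[0,1].\tag{9}$$

### A.1 Proof of Theorem 1

We show that all models broadcast in Phase I lie in $\mathcal B(\varrho)$, and that every client makes some report with
$$\tau(b-f_i^\star)\le18\varrho^2\sqrt{\min\{J,T^{2/3}\}}\,/\,T.\tag{10}$$

**Phase I when $J>T^{2/3}$.** By (3), all iterates lie in $\mathcal B(R)$, and the numbers $e_t=\|z_{t+1}-z_t\|^2/\varrho^2$ sum to at most $1$.

Fix a client. Let $\delta_t=h(w_t)/\varrho^2$, with $h$ taken from the round that broadcasts $w_t$. Let $\lambda$ come from the following round, which is the level step. By (5) and the monotonicity of $h$, we have $\lambda(w_t)\le\delta_t\varrho^2$. The constraint in (2), the monotonicity of $\tau$, and (9) at $w_t$ give
$$\lambda(z_{t+1})\le\big[(1-s)\delta_t+s^2+\xi\big]\varrho^2.$$
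Apply (6) at $y^+=w_{t+1}$, with weight $\alpha=\gamma_t^{1/3}$ and $s=\gamma_t^{2/3}$. This yields
$$\delta_{t+1}\le(1-\gamma_t)\delta_t+\gamma_t^{5/3}+\gamma_t^{2/3}e_t+2\xi.$$
Multiply by $(t+1)(t+2)$ and sum over $t<T$. Since $(t+1)(t+2)(1-\gamma_t)=t(t+1)$, the $\delta$ terms telescope. Using $(t+1)(t+2)\le4\gamma_t^{-2}$ and $\gamma_t^{-1}\le T$, we get
$$\delta_T\le8T^{-2/3}+2T\xi.$$
By (9) with $s=0$, the report at $w_T$ has $\tau(b-f_i^\star)\le9\varrho^2T^{-2/3}$. This proves (10).

**Phase I when $J\le T^{2/3}$.** Within a stage, let $H_t=\sum_i\pi_ih_i(w_t)$, taken from the round that broadcasts $w_t$, and set $H_0=0$. Let $\bar\lambda=\sum_i\pi_i\lambda_i$ come from the round that broadcasts $y_t$. Put $d_t=\|z_t-x^\star\|^2$. Since $\bar\lambda(x^\star)\le0$,
$$\bar\lambda(z_{t+1})\le2\gamma_t\langle z_t-z_{t+1},z_{t+1}-x^\star\rangle=\gamma_t\big(d_t-d_{t+1}-\|z_{t+1}-z_t\|^2\big).$$
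If $y_t\in\mathcal B(\varrho)$, then (5) and (6) give
$$H_{t+1}\le(1-\gamma_t)H_t+\gamma_t^2(d_t-d_{t+1})+\xi\varrho^2.$$
Divide by $\gamma_t^2$, use $(1-\gamma_t)\gamma_t^{-2}\le\gamma_{t-1}^{-2}$, and sum over all iterations so far. There are at most $T$ of them, so
$$\frac{(n+1)^2}4\sum_{\text{earlier stages}}H_n+\frac{H_{t+1}}{\gamma_t^2}+d_{t+1}\le R^2+T^3\xi\varrho^2\le\varrho^2.$$
By induction, all iterates therefore lie in $\mathcal B(\varrho)$. Since $n+1\ge T/J$, the values $H_n$ of the $J$ stages sum to at most $4\varrho^2J^2/T^2$.

By Markov's inequality, each stage multiplies the total weight by at most $9/8$. A given client is thus doubled at most $\log_2m+J\log_2(9/8)\le J/2$ times. Among the remaining stages, at least one has $H_n\le8\varrho^2J/T^2$. At the end of that stage, (7) and (8) give
$$\|g_i\|^2\le8\sum_j\pi_j\|g_j\|^2\le32(H_n+\xi\varrho^2)\le288\varrho^2J/T^2.$$
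Using (7) and (8) once more, $\tau(b-f_i^\star)\le\varrho\|g_i\|+\xi\varrho^2\le18\varrho^2\sqrt J/T$. This proves (10).

**Phase II.** By (3), the iterates stay in $\mathcal B(R)$. Smoothness and the inequalities $\ell_i(w_t)\le f_i(w_t)$ and $\ell_i(z_{t+1})\le b_i$ give
$$f_i(w_{t+1})-b_i\le(1-\gamma_t)\big(f_i(w_t)-b_i\big)+\tfrac12L_i\gamma_t^2\|z_{t+1}-z_t\|^2.$$
Multiplying by $(t+1)(t+2)$ and summing yields
$$f_i(\hat x)\le b_i+2L_iR^2/T^2.\tag{11}$$

**Combining the bounds.** By Lemma 4(i), a step size is halved only if it exceeds $1/L_i$. This bounds the number of halvings and gives $\tau\ge\kappa/(2L_i)$. The first bound of the theorem now follows from (10) and (11).

For (4), note that $\kappa=\Omega(K^2/\min\{K,\log T\}^2)$ unless $\nu=T$. If $\nu=T$, the second term is $O(T^{-2})$. Finally, a local run uses one gradient if $\nu\le1$, and $(4\nu-1)Q+1\le K$ gradients otherwise. $\square$

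### A.2 Proof of Theorem 2

We use a smoothed maximum, a function that hides distant queries, and a counting lemma.

Let $\operatorname{smax}(a)=\max_\pi\{\langle\pi,a\rangle-\frac12\|\pi\|^2\}$, where $\pi$ ranges over the probability simplex. This function is convex, nondecreasing in each entry, and at least $\max_ja_j-\frac12$. Its gradient is the projection of $a$ onto the simplex, and so is $1$-Lipschitz. Call an entry *inactive* if it lies at least $1$ below the largest entry. Inactive entries receive weight zero, and deleting them changes neither the value nor the other weights.

Given $R_0\ge2$, let $M(x)=4\sqrt{1+\|x\|^2}-5R_0$. This function is convex, $4$-Lipschitz and $4$-smooth, and $\nabla M(x)$ is a multiple of $x$. Moreover,
$$M(x)\le1-R_0\ \text{ if }\|x\|\le R_0,\qquad M(x)\ge3\|x\|+R_0\ \text{ if }\|x\|>6R_0.\tag{12}$$
Call a query *near* if its norm is at most $6R_0$, and *far* otherwise.

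**Lemma 5.** *Let $Z_1,Z_2,\dots$ be disjoint sets of coordinates with union $Y$, and let $V$ be a subspace of dimension at most $r$. Call $Z_c$ heavy if some $x\in V$ has $\|x_{Z_c}\|>\theta\|x_Y\|$. At most $r/\theta^2$ of the sets are heavy.*

*Proof.* Take an orthonormal basis $(u^l)$ of $\{x_Y:x\in V\}$. By Cauchy–Schwarz, a heavy set has $\sum_l\|u^l_{Z_c}\|^2>\theta^2$. These sums total at most $r$. $\square$

**The instance for part (i).** Set
$$S=\Big\lceil\frac{T+1}D\Big\rceil,\quad n=(S+1)(K+1),\quad R_0=20n\sqrt D,\quad\mu=\frac1{3D\sqrt n},\quad\theta=\frac\mu{12R_0},\quad N=\Big\lceil\frac{4(T+1)r}{\theta^2}\Big\rceil.$$
Since $D\le T^{2/3}$, we have
$$K\sqrt D\le n\le6KT/D.\tag{13}$$
Also $\theta^{-2}=720^2(nD)^3$, so $N\le CrK^3T^4$.

Take the complete $N$-ary tree with levels $1,\dots,D+1$. Its $N^D$ leaves are clients, and any remaining clients have zero loss. Let $\mathcal P_i$ be the path from the root to leaf $i$. We say that $i$ is *under* $v$ if $v\in\mathcal P_i$.

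Each node $v$ owns $n+1$ groups of coordinates, labelled $(v,0),\dots,(v,n)$. Each group has $nN$ coordinates. The following *symbols* are drawn independently and uniformly:

- one coordinate in each group, called its *slot*;
- $D$ child indices, which define a path $v_1,\dots,v_{D+1}$ from the root to a leaf $i^\star$.

We write $x_{v,j}$ for the entry of $x$ in the slot of group $(v,j)$.

Let $\psi_0=1$, let $\psi_j=K^{-1/2}$ for $1\le j\le K$, and let $\psi_j=n^{-1/2}$ for $K<j\le n$. Then $\|\psi\|^2\le3$. Put
$$(\beta_v,c_v)=\Big(\frac1{2n},\,8n\Big)\ \text{at internal nodes},\qquad(\beta_v,c_v)=\Big(\frac1{2K},\,8n\sqrt D\Big)\ \text{at leaves}.$$
Define the residual vector $e_v(x)$ by
$$e_{v,0}=(x_{v,0}-c_v)_+,\qquad e_{v,j}=\Big(\frac{\psi_j}{\psi_{j-1}}x_{v,j-1}-x_{v,j}-2\mu\Big)_+\quad(1\le j\le n).$$
We call $e_{v,j}$ with $j\ge1$ a *link*. A link vanishes when both of its coordinates have absolute value at most $\mu$. Finally, let
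$$P_i(x)=\Big(1+\sum_{v\in\mathcal P_i}\|e_v(x)\|^2\Big)^{1/2}-\sum_{v\in\mathcal P_i}\beta_vx_{v,0},\qquad a_i=\sum_{v\in\mathcal P_i\cap\mathcal P_{i^\star}}\beta_vc_v,$$
$$f_i(x)=\operatorname{smax}\big(P_i(x),\ 2-a_i,\ M(x)\big).$$
The hidden path enters only through the *cutoff* $2-a_i$. Each shared internal node contributes $4$ to $a_i$, and $a_{i^\star}=4D+4n\sqrt D/K\le R_0$.

**Step 1: the instance is admissible.** The map $u\mapsto(1+\|u_+\|^2)^{1/2}$ is convex, $1$-Lipschitz and $1$-smooth. The linear map inside the residuals is bidiagonal and has norm at most $2$. By (13), $\sum_{v\in\mathcal P_i}\beta_v^2\le1$. Hence $P_i$ is convex, $3$-Lipschitz and $4$-smooth. It follows that $f_i$ is convex and smooth with constant $4+(3^2+4^2)=29$.

Since $P_i(0)=1$, (12) shows that both $P_i$ and the cutoff are inactive at a far query. The answer there is independent of all symbols.

Let $x^\star_{v,j}=c_v\psi_j$ for $v\in\mathcal P_{i^\star}$, and let all other coordinates of $x^\star$ be zero. Then $\|x^\star\|^2\le384n^2D\le R_0^2$. All residuals vanish at $x^\star$, so $P_i(x^\star)=1-a_i$. By (12), both $P_i$ and $M$ are inactive there. Thus $f_i(x^\star)=\frac32-a_i$, which is a lower bound on $f_i$ everywhere. So $x^\star$ is a common minimizer.

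**Step 2: what happens in a good round.** Fix the randomness of the protocol. Treat the output as a query by all clients in an extra round, with $V_{T+1}=\operatorname{span}(\hat x)$.

Write each round $t\le T+1$ as $t=(k-1)S+s$, with $1\le s\le S$ and *stage* $k\le D$. Put $j_0=s(K+1)$. The *watched* symbols of this round are the child index that selects $v_{k+1}$, and the slots of the groups $(v_k,j)$ with $j\ge j_0$.

Call the round *bad* if, with respect to $V_t$, either of the following holds:

- a watched slot is heavy among the coordinates of its group;
- the coordinates of the subtree rooted at $v_{k+1}$ form a heavy set among those of the $N$ subtrees rooted at the children of $v_k$.

Otherwise call it *good*.

**Lemma 6.** *In a good round, let $q$ be a near query of a client $i$ under $v_k$.*

*(a) We have $|q_{v_k,j}|\le\mu$ for all $j\ge j_0+K$.*

*(b) If $i$ is under $v_{k+1}$, then $|q_{v,j}|\le\mu$ for all $j\ge K$ and all $v\in\mathcal P_i$ deeper than $v_k$. Moreover, $P_i(q)\ge3-4k$.*

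*Proof.* For $0\le l\le K$, call the slots $(v_k,j)$ with $j\ge j_0+l$ *$l$-closed*. If $i$ is under $v_{k+1}$, also call $(v,j)$ $l$-closed when $j\ge l$ and $v\in\mathcal P_i$ is deeper than $v_k$. Let $E_l$ be the span of the unit vectors of the remaining slots on $\mathcal P_i$.

First consider a near point $q=x+u$ with $x\in V_t$ and $u\in E_l$. We claim that its $l$-closed coordinates have absolute value at most $\mu$.

For a closed slot of $v_k$, the vector $u$ vanishes on the whole group. The slot is not heavy, so its entry is at most $\theta\|q\|\le\mu$ in absolute value.

For the deeper closed slots, let $Z$ be the coordinates of the subtree at $v_{k+1}$, and let $Z'$ be those of its sibling subtrees. The vector $u$ vanishes on $Z'$, and $Z$ is not heavy. Hence $\|x_Z\|\le\theta(\|x_Z\|+\|q_{Z'}\|)$, which gives $\|x_Z\|\le2\theta\|q\|\le\mu$. Since $q$ and $x$ agree on closed slots, the claim follows.

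A slot that is $(l+1)$-closed occurs in $P_i$ only through links whose two coordinates are $l$-closed. These links vanish at $q$, so $\nabla P_i(q)\in E_{l+1}$. The gradient $\nabla f_i(q)$ is a combination of $q$ and $\nabla P_i(q)$, and at a far query it is a multiple of the query. By induction, every query made after $l$ gradients lies in $V_t+E_l$. All queries therefore lie in $V_t+E_K$, which proves the coordinate bounds.

It remains to bound $P_i(q)$. Suppose $p\in\{K,n\}$ and $|q_{v,p}|\le\mu$. Summing the inequalities
$$\frac{q_{v,j-1}}{\psi_{j-1}}-\frac{q_{v,j}}{\psi_j}\le\frac{e_{v,j}+2\mu}{\psi_j}\qquad(1\le j\le p),$$
and using $1/\psi_j\le\sqrt p$, gives $q_{v,0}\le p\|e_v\|+3\mu p^{3/2}$.

Apply this with $p=n$ at $v_k$, which is allowed because $n\ge j_0+K$. Apply it with $p=K$ at the deeper nodes. At the $k-1$ nodes above $v_k$, use $q_{v,0}\le c_v+\|e_v\|$. Altogether,
$$\sum_{v\in\mathcal P_i}\beta_vq_{v,0}\le4(k-1)+\sum_{v\in\mathcal P_i}\sigma_v\|e_v\|+\tfrac32(D+1)\mu\sqrt n .$$
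Here $\sigma_v=\frac12$ at $v_k$ and at the leaf, and $\sigma_v\le K/(2n)$ elsewhere. The last term is at most $1$. By (13), $\sum_v\sigma_v^2\le\frac12+DK^2/(4n^2)\le1$. By Cauchy–Schwarz, the middle sum is at most the square root in the definition of $P_i$. Hence $P_i(q)\ge-4(k-1)-1$. $\square$

**Step 3: bad rounds are unlikely.** Fix a round $t$ in stage $k$, and a symbol watched in that round. Consider two instances that differ only in this symbol, and suppose that all rounds before $t$ are good for both. We claim that their transcripts before round $t$ coincide.

By induction on the queries, it suffices to compare the two answers to the same near query $q$.

*The symbol is the slot of $(v_k,j)$.* It affects only clients under $v_k$, and only through links $j$ and $j+1$. We have $j\ge s(K+1)$. In earlier stages, Lemma 6(b) bounds the coordinates of $v_k$ with index at least $K$ by $\mu$. In earlier rounds of stage $k$, Lemma 6(a) does so for indices at least $s(K+1)-1$. Both ranges contain all indices from $j-1$ on. The affected links thus vanish in both instances, and the answers agree.

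*The symbol is the child index that selects $v_{k+1}$.* All $P_i$ are the same in the two instances. The cutoff differs only for clients under one of the two selected children, and such a client has $a_i\ge4k$ in both instances. Apply Lemma 6(b) in the instance that selects the child above this client. The current stage is at most $k$, so $P_i(q)\ge3-4k$. The cutoff is then inactive in both instances, and the answers agree.

This proves the claim. Now condition on all other symbols. All values of the watched symbol for which the earlier rounds are good lead to the same subspace $V_t$. By Lemma 5, at most $r/\theta^2$ of these values are heavy. A union bound over rounds and watched symbols gives
$$\Pr(\text{some round is bad})\le(T+1)\Big(\frac r{\theta^2N}+n\cdot\frac r{\theta^2nN}\Big)\le\frac12.$$

**Step 4: the final error.** Suppose that all rounds are good. If $\hat x$ is near, Lemma 6(b) gives $P_{i^\star}(\hat x)\ge3-4D$. If it is far, then $M(\hat x)>0$. In either case,
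$$f_{i^\star}(\hat x)-f_{i^\star}^\star\ge\Big(\frac52-4D\Big)-\Big(\frac32-a_{i^\star}\Big)\ge\frac{4n\sqrt D}K.$$
Replace each $f_i(x)$ by $\frac{L_iR^2}{29R_0^2}f_i(R_0x/R)$. This rescaling preserves the class of protocols and gives the required smoothness constants and radius. By (13),
$$\operatorname{err}(\hat x)\ge\frac{4n\sqrt D}{29KR_0^2}=\frac1{2900\,Kn\sqrt D}\ge\frac{\sqrt D}{17400\,K^2T}.$$
This holds with probability at least $1/2$ over the symbols, for every fixed choice of the protocol's randomness. By averaging, some fixed instance has the stated property. This proves (i).

**Part (ii).** Redefine $n=T+1$, $R_0=3n$, $\mu=1/(3\sqrt n)$ and $\theta=\mu/(12R_0)$. Take $n$ groups, each with $\lceil2n^2r/\theta^2\rceil$ coordinates and a uniformly random slot. Write $x_{[j]}$ for the entry in slot $j$, and let $x_{[0]}$ denote the constant $3\sqrt n$.

Define the links $e_j=(x_{[j-1]}-x_{[j]}-2\mu)_+$, and let
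$$W_i=\Big(1+\sum_{j\equiv i\ (\mathrm{mod}\ 2)}e_j^2\Big)^{1/2},\qquad f_i=\operatorname{smax}(W_i,M).$$
As in Step 1, each $f_i$ is convex and $29$-smooth. Since $W_i(x)\le1+R_0+2\|x\|$, far queries reveal nothing. The point with all slots equal to $3\sqrt n$ and all other coordinates zero has norm $R_0$. It is a common minimizer, and $f_i^\star=\frac12$ in every instance.

In round $t$, watch the slots $j\ge t$, and call the round good if none is heavy. In a good round, the induction of Lemma 6 has the following form. A client that owns link $t$ stays in the span of $V_t$ and the slots $j\le t$. Any other client stays in the span of $V_t$ and the slots $j\le t-1$. Indeed, each link of index above $t$ that a client owns involves only slots outside its list, and so vanishes at its near queries.

The answers in round $t$ therefore do not depend on the slots $j>t$. The argument of Step 3 shows that all $T+1$ rounds are good with probability at least $1/2$.

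In that event, a near output has $|\hat x_{[n]}|\le\mu$. Hence $\sum_je_j\ge3\sqrt n-3\mu n=2\sqrt n$, and so $\sum_je_j^2\ge4$. One of the first two clients has $W_i(\hat x)\ge\sqrt3$, and its gap is at least $\sqrt3-1$. A far output has a larger gap by (12). Rescaling and averaging as before give
$$\operatorname{err}(\hat x)\ge\frac{\sqrt3-1}{29\cdot9n^2}\ge\frac1{1500\,T^2}.\qquad\square$$

### A.3 Proof of Corollary 3

For the upper bounds in (a) and (b), run SOLO with parameter $\lfloor(T-1)/3\rfloor$ and $\eta_0^i=1/L_i$. No halving occurs, so this is a $(T,K,1)$-protocol, and (4) applies. For the upper bound in (c), use (11) with $b_i=f_i^\star$.

Theorem 2(ii) gives the lower bound of order $T^{-2}$ in all three parts. This term dominates when $K>T$, so assume $K\le T$. For (a), apply Theorem 2(i) with
$$D=\Big\lfloor\min\Big\{T^{2/3},\ \frac{\log m}{\log(CT^7)}\Big\}\Big\rfloor\ge1.$$
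For (b), apply it with $D=\lfloor T^{2/3}\rfloor$. In each case, the larger of the two lower bounds is at least half of their sum. $\square$
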